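# Elitist Isotropic Self-Adaptation with Large Populations: Stationary Limit Points on Smooth Problems and an Exponential Barrier at Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop a stationary-point convergence theory for a classical elitist self-adaptive evolutionary algorithm without recombination. Each of $\mu$ individuals carries one step length, which is mutated log-normally with a fixed learning rate $\tau$. All individuals have equally many Gaussian children, $\lambda$ in total, and the best $\mu$ among parents and children survive.

If $\lambda$ exceeds a constant that depends only on $\tau$, then with probability one the population has a stationary limit point. This holds in every dimension, for every continuously differentiable function with a compact initial level set. If the function is twice continuously differentiable with nondegenerate stationary points, some limit point is a local minimizer.

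For Lipschitz functions on full-dimensional polyhedra, some limit point is approximately stationary once $\lambda$ exceeds a threshold that also depends on the dimension, the polyhedron and the tolerance. The dependence on the dimension cannot be removed. For fixed $\tau$ and large $n$, we give a bound-constrained linear program in $n$ variables on which the algorithm stalls with probability near one whenever $\lambda\le (n-1)^{n-1}$. For $\mu^2\le\lambda$, the exponent of this bound is sharp up to a factor $O(\log^2 n)$.

## 1 Introduction

Evolutionary programming (EP) [8] and evolution strategies (ESs) [22] are real-coded evolutionary algorithms (EAs) for problems of the form

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega,\end{array}\tag{1}$$

where we take $\Omega$ to be $\mathbf R^n$ or a polyhedron with nonempty interior. Their classical forms are *self-adaptive* [5]. Each individual carries its own step length, which its children inherit with a random perturbation. No rule says when to expand or contract. A step length spreads through the population only if the points that carry it are selected.

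Hart [13] drew attention to the lack of a convergence theory for such methods on the nonconvex problems to which they are applied. To study adaptation in that setting he used evolutionary pattern search algorithms (EPSAs), which control a single step length explicitly and keep their points on a mesh. He also anticipated that every EA would have to confront the need to fit its mutations to a constraint boundary. We address both issues for a self-adaptive algorithm itself, the $(\mu+\lambda)$ method of Figure 1, which has one step length per individual and no recombination. We fix the learning rate $\tau>0$ and assume that the initial level set is compact. Our results are as follows.

- **Smooth Problems**: If $\lambda\ge\lambda_0(\tau)$ and $f$ is continuously differentiable, the population almost surely has a stationary limit point. The threshold is independent of $f$, of $n$ and of the initial population.
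- **Saddle Points**: Under the same threshold, if $f$ is $C^2$ with nondegenerate stationary points, some limit point is almost surely a local minimizer.
- **Nonsmooth and Constrained Problems**: If $f$ is Lipschitz, some limit point is almost surely $\epsilon$-stationary, provided that $\lambda$ is large in terms of $\tau$, $n$, $\Omega$ and $\epsilon$.
- **Cost of a Boundary**: For large $n$, there is a linear program with only bound constraints on which reliable convergence requires $\lambda>(n-1)^{n-1}$.

The first of these is the main result. It concerns the exact stochastic process, with no mesh, sufficient decrease test or bound on the step lengths. The last shows that Hart's expectation about boundaries is correct for this algorithm in a strong sense: the required number of children jumps from a constant to a quantity exponential in $n$.

Section 2 defines the algorithm and reviews earlier work. Section 3 treats unconstrained problems, and Section 4 treats linear constraints.

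## 2 Self-Adaptive Evolutionary Algorithms

Let $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$ be measurable. Put $F=f$ on $\Omega$ and $F=\infty$ elsewhere, so that infeasible children are rejected. An *individual* $v=(x,\sigma)$ consists of a point and a step length $\sigma>0$, and its *value* is $F(v)=F(x)$.

```
Given τ > 0 and integers μ, k ≥ 1; let λ = kμ
Select a population X_0 of μ individuals with finite values
Repeat t = 0, 1, ...
    For each (x, σ) in X_t, generate k children (x', σ'):
        Draw ξ ~ N(0,1) and Z ~ N(0, I_n), independently
        σ' = σ exp(τ ξ)
        x' = x + σ' Z
    X_{t+1} = the μ individuals of least value among X_t and its λ children
```

Figure 1: **Pseudo Code for the Self-Adaptive EA**

This is a $(\mu+\lambda)$-ES in which all parents have equally many children. For $k=1$ it is isotropic EP with truncation selection and with the step length mutated first. Ties are broken by any fixed rule, and individuals from different births are regarded as distinct.

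Let $b_t$ and $c_t$ be the best and worst values in $X_t$. Both are nonincreasing, with limits $b_\infty$ and $c_\infty$. We repeatedly use the fact that a parent or child of generation $t$ with value below $c_{t+1}$ belongs to $X_{t+1}$. Let $\sigma_t^{\max}$ be the largest step length in $X_t$, and let $\mathcal F_t$ be the history before generation $t$. A *limit point* is a limit of points taken from populations $X_{t_j}$ with $t_j\to\infty$.

Throughout, we assume that the level set $K=\{x\mid F(x)\le c_0\}$ is compact and that $f$ is finite and continuous on a neighborhood of $K$. We write $F^*=\min F$, and $B(x,r)$ for a closed Euclidean ball.

Two standard facts are used [23, Chapter 12]. *Lévy's lemma* states that, almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have an infinite sum. The *martingale strong law* states that averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

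### 2.1 Convergence Theory

For continuously differentiable $f$ with compact level sets, the best points $x_t^*$ of an EPSA satisfy $\liminf\|\nabla f(x_t^*)\|=0$ with probability one [13, Theorem 1]. Following Audet and Dennis [3], Hart also treats Lipschitz objectives, and he handles linear constraints by making the mutation offsets conform to the nearby boundary. A later variant gives each individual its own step length, still within pattern search [14].

For ESs on general nonconvex functions, the strongest results that we know use explicit step length control. Glasmachers proves that the $(1+1)$-ES with a success rule has a critical limit point [10], and he analyzes its escape from saddle points [11]. He [16] removes the compactness assumption for functions with Lipschitz gradient and obtains complexity bounds. Diouane, Gratton and Vicente [7] obtain stationarity by adding a sufficient decrease test. Gissler [9] proves local linear convergence for an ES with a single, explicitly updated step length.

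For self-adaptation, Auger [4] analyzes the $(1,\lambda)$-ES on the sphere, and Hart and DeLaurentis [15] analyze a discretized version on separable unimodal problems. Hansen [12] studies nonelitist self-adaptation on linear functions. Akimoto et al. [2] relate stationarity on smooth functions to divergence on linear ones, which must then be established for the algorithm in question. Lengler and Ravi [18] analyze an elitist population whose distribution of fitness increments is fixed.

Global convergence arguments for EAs [20] need control of the step lengths from below, and Rudolph [21] shows that adaptation can destroy convergence to a global minimizer. Premature convergence at constraint boundaries has been studied by Kramer [17], among others. We know of no earlier stationary-point theorem for the algorithm in Figure 1 with $\mu>1$, and of no earlier exponential lower bound on its number of children.

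## 3 Unconstrained Analysis

### 3.1 Overview

The first result plays the part of the refining subsequences of pattern search. It holds with or without constraints, for all $\mu$ and $k$.

**Proposition 1** *With probability one, $b_\infty=c_\infty$, and either $c_\infty=F^*$ or $\sigma_t^{\max}\to0$.*

In particular, all limit points have the value $c_\infty$. What remains is to show that the step lengths cannot vanish prematurely.

**Theorem 1** *For every $\tau>0$ there is $\lambda_0(\tau)$ with the following property. Let $\Omega=\mathbf R^n$, let $f$ be continuously differentiable on a neighborhood of the compact set $K$, and let $\lambda=k\mu\ge\lambda_0(\tau)$. Then*

$$P\left(\liminf_{t\to\infty}\ \min_{(x,\sigma)\in X_t}\|\nabla f(x)\|=0\right)=1.$$

*For $\tau\le1$ one can take $\log\lambda_0=C\tau^{-2}\log^2(2/\tau)$, with $C$ an absolute constant.*

Thus the values of all members converge to the value of a stationary point. If every stationary point is a global minimizer, as for convex $f$, the whole population approaches the set of minimizers.

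**Theorem 2** *In the setting of Theorem 1, suppose that $f$ is twice continuously differentiable near $K$ and has a nonsingular Hessian at each stationary point in $K$. Then with probability one some limit point is a local minimizer.*

The difficulty is that elitist selection can favor short steps. A good parent with a tiny step length has children that are all about as good as itself, so its family can double in every generation and displace individuals with useful step lengths. The largest step length in the population may therefore disappear at once, while the smallest may belong to an individual that is about to be discarded. Neither is a suitable potential function.

We attach to each individual a *reach* $s(v)$, which measures how much one mutation changes its value. Away from stationary points it will be $\sigma\|\nabla f(x)\|$. Our potential is

$$Q_t=\min_{v\in X_t}\big(s(v)+F(v)-b_t\big).\tag{2}$$

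When $Q_t$ is large, every member has a long reach or lies far behind the best one. Over the next $O(\log\lambda)$ generations there are then two possibilities. Either the best member has time to raise a large family with long reach, or the rest of the population catches up, which takes many individuals with long reach. In both cases, one of the many resulting mutations is very likely to set a new record by a wide margin, and such a record increases $Q_t$. We conclude with a logarithmic drift argument, as is customary for success rules [1].

### 3.2 Convergence Proofs

**Proof.[Proposition 1]** There is nothing to prove when $c_\infty=F^*$. So fix a rational $c\in(F^*,c_0)$ and consider the event $c_\infty>c$. The set $O=\{F<c\}\subset K$ has positive volume, because $f$ is continuous near $K$ and $\Omega$ is the closure of its interior. A child that lands in $O$ is never discarded, so at most $\mu$ children do so. By Lévy's lemma, the conditional probabilities of landing in $O$ have a finite sum over all mutations.

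An individual that stayed in the population forever would add the same positive term to this sum in every generation. Hence every individual is eventually discarded. Applied to the best member of $X_t$, this gives $c_\infty\le b_t$ for all $t$, so $b_\infty=c_\infty$.

Fix $\delta>0$. Given $\sigma'\ge\delta$, the density of $x'$ varies over $K$ by a factor of at most $\exp(\operatorname{diam}(K)^2/2\delta^2)$. Therefore
$$P(x'\in K,\ \sigma'\ge\delta)\le C_\delta\, P(x'\in O)$$
for every parent. By Lévy's lemma, only finitely many children with $\sigma'\ge\delta$ enter the population. Since every individual leaves, $\sigma_t^{\max}<\delta$ for large $t$. ■

We state the growth argument in a form that also applies in Section 4. Let $\ell:K\times(0,\infty)\to(0,\infty)$ be measurable and bounded for $\sigma\le1$, and define the reach by $s(x,\sigma)=\sigma\ell(x,\sigma)$. Let $\mathcal R$ be a measurable set of individuals, which we call *regular*. We write $\ell,s$ for a parent and $\ell',s'$ for its child.

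**Assumption 1** *There are constants $\beta\ge1$ and $p,\theta\in(0,1]$ such that every regular parent $(x,\sigma)$ has the following properties.*

1. *There is a function $V=V(Z)\ge1$ with $E e^{V/\beta}\le2$ such that, whenever $x'\in K$,*
$$\ell\le V\ell'\quad\text{and}\quad F(x)-F(x')\le Vs'.$$
2. *For each $a\in[1,\lambda]$, given $\sigma'=a\sigma$, with probability at least $p$,*
$$F(x')\le F(x)-\theta as\quad\text{and}\quad \ell'\ge e^{-\tau}\ell.$$

**Proposition 2** *There is $\lambda_*(\tau,\beta,p,\theta)$ such that the following holds under Assumption 1 when $\lambda\ge\lambda_*$. With probability one, if $\sigma_t^{\max}\to0$ then $X_t\not\subset\mathcal R$ for infinitely many $t$. If $\mu\le k$, it suffices that*

$$\log\lambda\ge C_\tau\big(\log(1/p)+\log^2(2\beta/\theta)\big),\tag{3}$$

*where $C_\tau$ depends only on $\tau$.*

The proof uses three lemmas. The first bounds the growth of a family that loses no members to selection.

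**Lemma 1** *Mark one member of $X_0$, and let $\nu$ be a stopping time. Suppose that for each $t<\nu$ all individuals marked so far belong to $X_t$, and that their children in generation $t$ are marked independently, each with conditional probability at least $q>0$. Let $Y_t$ be the number of individuals marked before generation $t$, so $Y_0=1$. Then for all $T\ge1$ and $y>0$,*

$$P(\nu\ge T,\ Y_T\le y)\le y\,(1+kq/2)^{-T}.$$

**Proof.** If $J$ is binomial with parameters $k$ and $q$, then

$$E\frac1{1+J}=\int_0^1(1-qu)^k\,du\le\frac{1-e^{-kq}}{kq}\le\frac1{1+kq/2}.$$

On $\{t<\nu\}$, the variable $Y_{t+1}$ conditionally dominates a sum of $Y_t$ copies of $1+J$. Convexity of $1/u$ gives $E[Y_{t+1}^{-1}\mid\mathcal F_t]\le Y_t^{-1}/(1+kq/2)$. Hence $E[Y_T^{-1};\nu\ge T]\le(1+kq/2)^{-T}$, and Markov's inequality applies. ■

The second lemma limits the loss of potential in one generation and shows that a large improvement forces a large potential.

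**Lemma 2** *Let $X_t\subset\mathcal R$, and let $\bar V$ and $\bar\xi$ be the largest values of $V$ and $|\xi|$ among the children of generation $t$. Put $D_t=\log(2\bar V)+\tau\bar\xi$. Then*

$$Q_{t+1}\ge e^{-D_t}Q_t\quad\text{and}\quad Q_{t+1}\ge(b_t-b_{t+1})/\bar V.$$

**Proof.** Let $w\in X_{t+1}$ attain the minimum that defines $Q_{t+1}$. If $w\in X_t$, then $Q_{t+1}\ge Q_t+b_t-b_{t+1}$, and both claims follow. Otherwise $w$ is a child of some $v\in X_t$. Assumption 1.1 gives $s(v)\le\bar Ve^{\tau\bar\xi}s(w)$ and $F(v)\le F(w)+\bar Vs(w)$. Since $F(w)\ge b_{t+1}$,

$$Q_t\le s(v)+F(v)-b_{t+1}\le 2\bar Ve^{\tau\bar\xi}Q_{t+1},\qquad b_t-b_{t+1}\le F(v)-b_{t+1}\le\bar VQ_{t+1}.\quad■$$

Put $\Lambda=\log\lambda$. We assume from now on that $\Lambda\ge10$ and $\lambda\ge\max(e^{2\tau},4\beta e^{\tau^2/2})$. The variables $\bar V$ and $\bar\xi$ are conditionally independent, and $EV\le\beta$. So on $\{X_t\subset\mathcal R\}$ we have $E[e^{D_t}\mid\mathcal F_t]\le4\beta\lambda^2e^{\tau^2/2}\le\lambda^3$. It follows that $P(D_t>3\Lambda+u\mid\mathcal F_t)\le e^{-u}$, and hence

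$$E[D_t^2\mid\mathcal F_t]\le(4\Lambda)^2.\tag{4}$$

Let $T$ be the integer with $(k+1)^{T-1}\le\sqrt\lambda<(k+1)^T$. Then $1\le T\le\Lambda$.

**Lemma 3** *Start the algorithm from any population $X_0\subset\mathcal R$. Let $\nu$ be the first $t\ge1$ at which $X_t\not\subset\mathcal R$ or $Q_t\ge eQ_0$. If $\lambda$ is sufficiently large in terms of $\tau,\beta,p,\theta$, or if $\mu\le k$ and (3) holds, then $P(\nu>T)\le\Lambda^{-6}$.*

**Proof.** Shift the values and rescale both values and reaches so that $b_0=0$ and $Q_0=1$. Let $U=3\beta\Lambda$. Let $G$ be the event that $\nu>T$ and that $V\le U$ for every child of generations $0,\dots,T-1$. Since $P(V>U)\le2\lambda^{-3}$,

$$P(\nu>T)\le P(G)+2T\lambda^{-2}.$$

On $G$, Lemma 2 gives $b_t-b_{t+1}\le eU$ for $t<T$, so $b_T>-3UT$.

Call an individual *strong* if its value is at most $1/2$ and its reach is at least $1/(2UT)$. Let $N$ be the number of mutations of strong parents in generations $t<\min(\nu,T)$.

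*Many such mutations make $G$ unlikely.* Put $a_0=8U^2T^2/\theta\le72\beta^2\Lambda^4/\theta$. Either hypothesis on $\lambda$ ensures that $2a_0\le\lambda$. Suppose that a strong regular parent draws $e^{\tau\xi}\in[a_0,2a_0]$ and that the event in Assumption 1.2 occurs. The child then has value at most $1/2-4UT<-3UT$, which is impossible on $G$. Each mutation counted by $N$ has this outcome with conditional probability at least

$$p_1=\frac p{4\tau}\exp\left(-\frac{\log^2(2a_0)}{2\tau^2}\right).$$

Whether a mutation is counted is known before it is drawn. Therefore, for every $M>0$,

$$P(G,\ N\ge M)\le e^{-p_1M}.\tag{5}$$

Put $q=p/10$ and $M=\lambda^{q/8}$. We show that $N<M$ is unlikely on $G$ by considering two cases.

*Case 1: $c_{T-1}\le0$.* Each $w\in X_{T-1}$ has a line of descent $w_0,\dots,w_{T-1}=w$, where $w_j\in X_j$ and $w_{j+1}$ is either $w_j$ or a child of $w_j$. We claim that this line contains a strong individual.

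If $F(w_0)\le1/2$, then $Q_0=1$ gives $s(w_0)\ge1/2$, so $w_0$ is strong. Otherwise let $i$ be the last index with $F(w_i)>1/2$. Since $F(w)\le0$, some $j\ge i$ satisfies $F(w_j)-F(w_{j+1})\ge1/(2T)$. Then $F(w_{j+1})\le1/2$, and on $G$ Assumption 1.1 gives $s(w_{j+1})\ge1/(2UT)$. This proves the claim.

A given member of $X_j$ lies on at most $(k+1)^{T-1}\le\sqrt\lambda$ of the $\mu$ lines. So there are at least $\mu/\sqrt\lambda$ pairs consisting of a time $j<T$ and a strong member of $X_j$. Each pair contributes $k$ mutations, and thus $N\ge\sqrt\lambda\ge M$.

*Case 2: $c_{T-1}>0$.* Mark a best member of $X_0$. It has value $0$ and reach at least $1$. Mark a child of a marked parent if its value is no larger, and its reach no smaller, than its parent's. Assumption 1.2, applied with $\xi\in[1,2]$, shows that this has probability at least $q$ for a regular parent.

Marked individuals are strong, and none is discarded while $c_t>0$. Also $Y_T\le N+1$ on $G$. Apply Lemma 1 with the earlier of $\nu$ and the first time that $c_t\le0$. Bernoulli's inequality gives $(1+kq/2)^T\ge(1+k)^{qT/2}\ge\lambda^{q/4}$, so

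$$P(G,\ c_{T-1}>0,\ N<M)\le2M\lambda^{-q/4}=2\lambda^{-q/8}.$$

Combining the two cases with (5), we obtain

$$P(\nu>T)\le2T\lambda^{-2}+\exp(-p_1\lambda^{q/8})+2\lambda^{-q/8}.\tag{6}$$

For fixed $\tau,\beta,p,\theta$ we have $\log(1/p_1)=O(\log^2\Lambda)$. So $p_1\ge\lambda^{-q/16}$ for large $\lambda$, and the right side of (6) is eventually at most $\Lambda^{-6}$.

If $\mu\le k$, the best member of $X_0$ alone gives $N\ge k\ge\sqrt\lambda$. Then (5) yields $P(\nu>T)\le2T\lambda^{-2}+\exp(-p_1\sqrt\lambda)$. With $C_\tau$ large, condition (3) implies $p_1\ge\lambda^{-1/4}$ and the other lower bounds imposed on $\lambda$, and the same conclusion follows. ■

**Proof.[Proposition 2]** Fix $t_0$ and divide the generations after $t_0$ into cycles. Each cycle lasts $\min(\nu,T)$ generations, with $\nu$ defined as in Lemma 3 from the start of the cycle. Give cycle $j$ the score $\Delta_j=1$ if $\nu\le T$. Otherwise let $\Delta_j=-\sum D_t$, summed over the cycle. Once a population at a time $t\ge t_0$ has left $\mathcal R$, set all later scores equal to $1$.

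By (4), the scores have uniformly bounded conditional second moments. By Lemma 3, (4) and the Cauchy–Schwarz inequality, their conditional means are at least

$$1-\Lambda^{-6}-4\Lambda T\cdot\Lambda^{-3}\ge1/2.$$

The martingale strong law gives $\sum_j\Delta_j=\infty$ almost surely.

If $X_t\subset\mathcal R$ for all $t\ge t_0$, then the change of $\log Q_t$ over cycle $j$ is at least $\Delta_j$, by Lemma 2 and the definition of $\nu$. So $Q_t$ is unbounded. But $Q_t$ is at most the reach of the best member, which tends to zero if $\sigma_t^{\max}\to0$. Taking the union over $t_0$ completes the proof. ■

**Proof.[Theorem 1]** Choose a compactly supported $C^1$ function $\tilde f$ that equals $f$ within some distance $r>0$ of $K$. Define

$$\omega(h)=h+\sup_{\|x-y\|\le h}\|\nabla\tilde f(x)-\nabla\tilde f(y)\|.$$

Then $\omega(h)\to0$ as $h\to0$, and $\omega(ah)\le(1+a)\omega(h)$ for $a>0$. For a small $\delta\in(0,1/n]$, let

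$$\ell(x,\sigma)=\max\big(\|\nabla f(x)\|,\ \omega(\sigma)/\delta\big),\qquad\mathcal R=\{(x,\sigma)\mid\omega(\sigma)\le\delta\|\nabla f(x)\|\}.$$

We verify Assumption 1 with $\beta=16$, $p=1/10$ and $\theta=1/2$. Take a regular parent and let $g=\nabla f(x)$, so that $\ell=\|g\|>0$. Put $W=-g^TZ/\|g\|$, which is standard normal, and $\rho=\|Z\|/\sqrt n$. We have

$$\begin{aligned}\|\nabla\tilde f(x')-g\|&\le(1+\|Z\|)\,\omega(\sigma'),\\ |f(x)-\tilde f(x')-\sigma'\ell W|&\le\sigma'\|Z\|(1+\|Z\|)\,\omega(\sigma').\end{aligned}\tag{7}$$

If $x'\in K$, then $\omega(\sigma')\le\ell'/n$. So (7) gives

$$\ell\le(2+\rho)\ell',\qquad F(x)-F(x')\le\big((2+\rho)|W|+\rho+\rho^2\big)s'.$$

Both factors are at most $V=4+2\rho^2+2W^2$. The variable $2\rho^2+2W^2$ is a convex combination of variables distributed as $4W^2$. By Jensen's inequality,
$$Ee^{V/16}\le e^{1/4}Ee^{W^2/4}=e^{1/4}\sqrt2<2.$$
This verifies Assumption 1.1.

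The event $\{W\ge1,\ \rho\le5\}$ has probability at least $0.15-1/25>1/10$. If $\sigma'=a\sigma$ with $1\le a\le\lambda$, then $\omega(\sigma')\le2\lambda\delta\ell$ and $\sigma'\le\lambda\delta\max_K\|\nabla f\|$. Hence we can choose $\delta$, depending on $n,\lambda,\tau$ and $f$, so that on this event $\|x'-x\|<r$ and the right sides of (7) are at most $(1-e^{-\tau})\ell$ and $\sigma'\ell/2$. This verifies Assumption 1.2.

Set $\lambda_0(\tau)=\lambda_*(\tau,16,1/10,1/2)$, which does not depend on $\delta$. If $c_\infty=F^*$, every limit point is a global minimizer and hence stationary. Otherwise Propositions 1 and 2 show that almost surely $\sigma_t^{\max}\to0$ and infinitely many populations contain a member with

$$\|\nabla f(x)\|<\omega(\sigma)/\delta.\tag{8}$$

This proves the convergence claim.

Finally, let $\tau\le1$. Here $q=1/100$ and $\log(1/p_1)\le C\tau^{-2}\log^2\Lambda$. So the requirement $p_1\ge\lambda^{-q/16}$, and all other requirements on $\lambda$, hold when $\Lambda\ge C'\tau^{-2}\log^2(2/\tau)$. ■

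**Proof.[Theorem 2]** We may assume that $c_\infty>F^*$. Take $\tilde f$ to be $C^2$, so that $\omega(h)=O(h)$. There are finitely many stationary points in $K$. Near each such point $\hat x$, the norm $\|\nabla f(x)\|$ is at least a constant multiple of $\|x-\hat x\|$. By (8), there are almost surely a stationary point $\hat x$ and members $(x_j,\sigma_j)\in X_{t_j}$, with $t_j\to\infty$, such that

$$\sigma_j\to0\quad\text{and}\quad\|x_j-\hat x\|\le C\sigma_j,\tag{9}$$

where $C$ is deterministic. In particular $b_\infty=f(\hat x)$.

Fix a stationary point $\hat x$ that is not a local minimizer. Its Hessian has a negative eigenvalue, so $u^T\nabla^2f(\hat x)u<0$ on some closed ball $\mathcal B$. For all small $h>0$ we then have $f<f(\hat x)$ on $\hat x+h\mathcal B$. For a parent with $\|x-\hat x\|\le C\sigma$, the probability that $\sigma'\in[\sigma,2\sigma]$ and $x'\in\hat x+\sigma'\mathcal B$ is bounded below by a positive constant.

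By Lévy's lemma, (9) at this $\hat x$ almost surely produces a child with value below $f(\hat x)=b_\infty$, which is impossible. So the point in (9) is almost surely a local minimizer. ■

## 4 Constrained Analysis

We now return to problem (1), and assume only that $f$ is Lipschitz with constant $L>0$ on a neighborhood of $K$. As in [3, 13], stationarity is expressed through Clarke's derivative [6],

$$f^o(x;v)=\limsup_{y\to x,\ h\downarrow0}\frac{f(y+hv)-f(y)}h.$$

Let $T_\Omega(x)$ be the tangent cone of $\Omega$ at $x$. We call $x\in K$ *$\epsilon$-stationary* if $f^o(x;v)\ge-\epsilon L\|v\|$ for all $v\in T_\Omega(x)$. For continuously differentiable $f$ and $\epsilon=0$, this is the KKT condition.

A polyhedron with nonempty interior has finitely many tangent cones, each with nonempty interior. So there is $\kappa\in(0,1]$ such that each of them contains a ball of radius $\kappa$ centered at a unit vector. We can take $\kappa=1$ without constraints, and $\kappa=1/\sqrt n$ for bound constraints.

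**Theorem 3** *Let $\epsilon\in(0,1]$. There is $\lambda_1(\tau,n,\kappa,\epsilon)$ such that, if $\lambda\ge\lambda_1$ and $f$ is $L$-Lipschitz on a neighborhood of the compact set $K$, then with probability one some limit point is $\epsilon$-stationary. If $\mu\le k$, it suffices that*

$$\log\lambda\ge C_\tau(n\chi+\chi^2),\qquad\chi=\log\frac{2n}{\kappa\epsilon}.$$

**Proof.** Let $\ell\equiv L$. Assumption 1.1 holds with $V=1+\|Z\|$ and $\beta=16\sqrt n$, by the moment bound in the proof of Theorem 1. Call $(x,\sigma)$ regular if there is a ball $\mathcal B\subset B(0,2)$ of radius $\kappa\epsilon/8$ such that

$$F(x+hv)\le F(x)-\epsilon Lh/2\quad\text{for all }v\in\mathcal B,\ 0<h\le\lambda\sigma.$$

This defines a closed subset of $K\times(0,\infty)$. Assumption 1.2 holds with $\theta=\epsilon/2$ and with $p$ equal to the least Gaussian measure of such a ball. The ball contains a cube of side $\kappa\epsilon/(4\sqrt n)$, so $\log(1/p)=O(n\chi)$. Thus Proposition 2 applies under either hypothesis on $\lambda$.

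If $c_\infty=F^*$, the limit points are global minimizers, which are $0$-stationary. Otherwise there is almost surely a sequence of irregular members whose step lengths tend to zero and whose points converge to a limit point $\hat x$. We show that $\hat x$ is $\epsilon$-stationary.

Suppose that $f^o(\hat x;v_0)<-\epsilon L$ for a unit vector $v_0\in T_\Omega(\hat x)$. Choose a unit vector $w$ with $B(w,\kappa)\subset T_\Omega(\hat x)$, and let $\mathcal B=B(v_0+\epsilon w/8,\ \kappa\epsilon/8)$. This ball lies in $T_\Omega(\hat x)$ and within distance $\epsilon/4$ of $v_0$. Let $x\in K$ be close to $\hat x$, let $h$ be small and let $v\in\mathcal B$. Then $x+hv$ is feasible, since $v$ respects the constraints that are active at $\hat x$ and the others have slack. Moreover,

$$f(x+hv)\le f(x+hv_0)+\epsilon Lh/4\le f(x)-\epsilon Lh/2.$$

So every individual near $\hat x$ with a small step length is regular, a contradiction. ■

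### 4.1 The Bound-Constrained Case

Pattern search needs only the $2n$ coordinate directions to handle bound constraints [13, 19]. The threshold in Theorem 3 is instead at least exponential in $n$, and we now show that this is a property of the algorithm.

Let $m=n-1$ and $\gamma=\exp(-\log^3m)$. Write $x=(y,z)\in\mathbf R^m\times\mathbf R$, and consider

$$\begin{array}{ll}\min & y_1+\dots+y_m-\gamma z\\ \text{subject to} & y\ge0,\quad z\le1/\gamma.\end{array}\tag{10}$$

The only KKT point is the minimizer $(0,1/\gamma)$, which has value $-1$.

**Theorem 4** *Fix $\tau>0$ and let $m\ge m_0(\tau)$. Apply the algorithm to (10) from any population whose members satisfy $y\in[1,2]^m$, $|z|\le1$ and $\sigma\le1$.*

1. *For all $\mu$ and $k$ with $\lambda\le m^m$, we have $P(b_\infty\ge-1/8)\ge1-\sqrt\gamma$.*
2. *If $\mu\le k$ and $\log\lambda\ge C_\tau m\log^3m$, then with probability one the whole population converges to the minimizer.*

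Part 2 follows from Theorem 3 with $L=\sqrt n$, $\kappa=1/\sqrt n$ and $\epsilon=\gamma/(2\sqrt n)$. At every point other than the minimizer, some feasible coordinate direction has slope at most $-\gamma$. So the minimizer is a limit point, and $c_\infty=-1$.

The idea of part 1 is that movement in $z$ is paid for by decreases of the worst value $c_t$, and that the total decrease available is only $O(m)$.

### 4.2 Proof of the Lower Bound

In this section $\lambda\le m^m$, $m$ is large, and $C$ denotes constants that depend only on $\tau$. The objective has Lipschitz constant at most $m$. Since $c_0+1\le3m$, we have $\|y\|_1\le3m$ on $K$. Put $H=m^2+2$.

The first lemma shows that a child surrounded by good points can take over the population.

**Lemma 4** *Let $0<\rho\le1$. Suppose that a child $(x',\sigma')$ of generation $t$ satisfies $F\le c$ on $B(x',\rho\sigma')$. Then*

$$P(c_{t+H}\le c\mid\mathcal F_{t+1})\ge\exp\big(-C\log^2(m/\rho)\big).$$

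**Proof.** If the child is not selected, then already $c_{t+1}\le c$. Otherwise, with probability at least $\exp(-C\log^2(m/\rho))$, its first child has step length at most $\rho\sigma'/m^4$ and is generated with $\|Z\|\le m$. Mark this grandchild. During the next $m^2$ generations, mark each child of a marked parent that is generated with $\xi\le0$ and $\|Z\|\le m$. This has probability at least $1/4$.

All marked individuals lie within distance $(m^2+1)m\cdot\rho\sigma'/m^4\le\rho\sigma'$ of $x'$, so their values are at most $c$. If $c_{t+H}>c$, none of them has been discarded, and so there are at most $\mu$ of them. By Lemma 1, this has conditional probability at most $m^m(9/8)^{-m^2}\le1/2$. ■

Call a child of generation $t$ *admissible* if $F(x')\le c_t$. Only admissible children can be selected. An admissible child is *ordinary* if $\|Z\|\le m$ and $\sigma'\le m^5\|y'\|_1$, and *exceptional* otherwise.

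The *size* of a child is $\sigma'(1+|Z_n|)$. Let $W_t$ be the largest size of an admissible child of generation $t$, and let $\bar\sigma_t$ be the largest step length of an ordinary one, with empty maxima equal to zero. Put $S_t=1+\sum_{j<t}W_j$. Every member of $X_t$ satisfies $z\le S_t$ and $\sigma\le S_t$.

Fix a finite horizon $t_1$. Let $\nu$ be the smaller of $t_1$ and the first $t$ with $S_t>1/(8\gamma)$. We will bound $ES_\nu$ independently of $t_1$.

**Lemma 5** *We have $E\sum_{t<\nu}\bar\sigma_t\le\Gamma$, where $\Gamma=\exp(C\log^2m)$.*

**Proof.** Call a child of generation $t$ *protected* if $F\le c_t-\sigma'/m^8$ on $B(x',\sigma'/m^8)$. We first show that protected children are about as likely as ordinary ones.

Let $t<\nu$, fix a parent, and condition on values of $\sigma'$ and $z'$ for which an ordinary child is possible. Put $h=c_t+\gamma z'$, so that admissibility means $y'\ge0$ and $\|y'\|_1\le h$. We have $h\ge\sigma'/m^5$. We also have $\sigma'\le3m^6$ and $z'\le1/(8\gamma)+3m^7$, so $z'+\sigma'<1/\gamma$. Define

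$$\delta=\sigma'/m^8,\qquad\alpha=3m\delta/h\le3/m^2,\qquad\phi(y')=(1-\alpha)y'+\delta(1,\dots,1).$$

Suppose that $y'$ gives an ordinary child. Then all coordinates of $\phi(y')$ are at least $\delta$, and $\|\phi(y')\|_1\le h-2m\delta$. So $\phi(y')$ gives a protected child.

Moreover, $\|\phi(y')-y'\|\le4\sigma'/m^7$ and $\|y'-y\|\le m\sigma'$. The Gaussian density at $\phi(y')$ is therefore at least $1-O(m^{-6})$ times the density at $y'$. The Jacobian of $\phi$ is $(1-\alpha)^m\ge1-3/m$. Hence for every $a>0$ and every mutation,

$$P(\text{protected},\ \sigma'\ge a\mid\mathcal F_t)\ge\tfrac12P(\text{ordinary},\ \sigma'\ge a\mid\mathcal F_t).$$

The $\lambda$ mutations are conditionally independent, and halving the probabilities of independent events at most halves the probability of their union. So Lemma 4 gives, on $\{t<\nu\}$,

$$P(c_t-c_{t+H}\ge a/m^8\mid\mathcal F_t)\ge e^{-C\log^2m}\,P(\bar\sigma_t\ge a\mid\mathcal F_t).$$

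Integrate over $a$, take expectations and sum over $t$. The lemma follows because $\sum_t(c_t-c_{t+H})\le H(c_0+1)\le3mH$. ■

Exceptional children are rare, but a parent that survives for a long time could produce many of them. The next lemma limits survival. Call an individual *thin* if $\|y\|_1<\gamma^2\sigma$.

**Lemma 6** *Given the history at the time an individual $v$ enters the population, the expected number of times $t<\nu$ with $v\in X_t$ is at most $m^{2m}\gamma^{-m}$. If $v$ is not thin, it is at most $m^{2m}$.*

**Proof.** The individual has been discarded once $c_t<F(v)$. So it suffices to show that, whenever $t<\nu$ and $v\in X_t$, the event $c_{t+H}<F(v)$ has conditional probability at least $Hm^{-2m}\gamma^m$, and at least $Hm^{-2m}$ if $v$ is not thin.

For the first bound, consider a child of $v$ with

$$\sigma'\le\sigma,\qquad Z_n\in[1,2],\qquad Z_i\in\left[\frac\gamma{4m},\frac\gamma{2m}\right]\quad(1\le i\le m).$$

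This has probability at least $C^{-1}(\gamma/12m)^m$. Since $z,\sigma\le1/(8\gamma)$, the ball $B(x',\gamma\sigma'/4m)$ is feasible, and $F\le F(v)-\gamma\sigma'/4$ on it. Lemma 4 contributes a further factor $e^{-C\log^6m}$. For large $m$ the product exceeds $Hm^{-2m}\gamma^m$.

Now suppose that $v$ is not thin, and that $y_1$, say, is the largest coordinate of $y$. Consider a child with

$$\sigma'\le\frac{\|y\|_1}{4m},\quad Z_1\in[-3,-2],\quad Z_i\in\left[\frac1{2m},\frac1m\right]\ (2\le i\le m),\quad Z_n\in[0,1].$$

The first condition holds if $e^{\tau\xi}\le\gamma^2/(4m)$, so the event has probability at least $e^{-C\log^6m}(6m)^{-m}$. On it, $y_1\ge4\sigma'$ and $\sigma'\le1$. So the ball $B(x',\sigma'/2m)$ is feasible, and $F\le F(v)-\sigma'/2$ on it. Lemma 4 again gives the required bound. ■

**Proof.[Theorem 4, part 1]** Let $\Sigma$ be the expected sum, over $t<\nu$, of all step lengths in $X_t$. It is finite by the definition of $\nu$. Let $J$ be the expected total size of the exceptional children of generations $t<\nu$.

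Given $\sigma'$ and $Z_n$, the coordinates of $y'$ are independent with densities at most $1/\sigma'$. So $y'\in[0,u\sigma']^m$ with probability at most $u^m$. Also $P(\|Z\|>m)\le e^{-m^2/4}$. Using the Cauchy–Schwarz inequality for the latter event, we find that a child of a parent with step length $\sigma$ satisfies

$$E[\text{size};\ \text{exceptional}]\le Cm^{-5m}\sigma,\qquad E[\sigma';\ \text{admissible and thin}]\le C\gamma^{2m}\sigma.$$

Since $k\le m^m$, we obtain $J\le Cm^{-4m}\Sigma$. Likewise, the admissible thin children have expected total step length at most $Cm^m\gamma^{2m}\Sigma$.

Every member of the population is an initial individual, an ordinary child or an exceptional child. The initial individuals are not thin and have total step length at most $\mu$. Multiplying step lengths by the survival bounds of Lemma 6, and using Lemma 5, gives

$$\Sigma\le m^{2m}(\mu+\lambda\Gamma+J)+m^{2m}\gamma^{-m}\cdot Cm^m\gamma^{2m}\Sigma\le m^{3m}(1+\Gamma)+C\big(m^{-2m}+(m^3\gamma)^m\big)\Sigma.$$

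For large $m$ the coefficient of $\Sigma$ on the right is at most $1/2$. Hence $\Sigma\le2m^{3m}(1+\Gamma)$ and $J\le1$.

An ordinary child has size at most $(m+1)\sigma'$, so $ES_\nu\le2+(m+1)\Gamma$. By Markov's inequality,

$$P\big(S_{t_1}>1/(8\gamma)\big)\le8\gamma\big(2+(m+1)\Gamma\big)\le\sqrt\gamma,$$

because $\log\Gamma=O(\log^2m)$ and $\log(1/\gamma)=\log^3m$. Now let $t_1\to\infty$. With probability at least $1-\sqrt\gamma$, every member of every population has $z\le1/(8\gamma)$, and hence has value at least $-1/8$. ■

## 5 Discussion

In a sufficiently large elitist population, selection alone controls isotropic step lengths well enough to give a stationary limit point on smooth nonconvex problems. Inequality (8) shows how close the outcome is to pattern search, where an unsuccessful poll bounds the gradient in terms of the step length. Here a bound of the same kind holds infinitely often, although the algorithm never tests for it.

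At a boundary the two approaches differ sharply. For fixed $\tau$, Theorem 4 shows that no polynomial number of children allows isotropic self-adaptation with rejection to solve all bound-constrained linear programs. Mutations that conform to the constraints are therefore not something that a larger population can replace at reasonable cost.

Our results have several limitations.

- The threshold $\lambda_0(\tau)$ is far above practical population sizes, and we do not determine whether Theorem 1 holds for small populations.
- With the common scaling $\tau\propto n^{-1/2}$, our bound on $\lambda_0$ becomes $\exp(O(n\log^2n))$. Theorem 4 does not cover that scaling.
- We obtain one stationary limit point of the population. The best values converge to its value, but we do not show that it is a limit of best members, or that every limit point is stationary.
- The bounds in Theorem 4 nearly match only when $\mu\le k$. For $k=1$, our proof of Theorem 3 gives a doubly exponential threshold.
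- Recombination, stochastic tournaments and separate step lengths for each coordinate are not covered.
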